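\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\relu}{ReLU}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\new command{\Hs}{\mathcal{H}^s}

\title{On the effect of parameter growth on the\\ approximation rate of deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether deep ReLU networks approximate smooth functions better when their parameters are allowed to grow. For width $N$, depth $L$ and parameters bounded by one, the optimal error on the H\"older ball of smoothness $s$ in dimension $d$ is known to be of order $(N^2L^2\log N)^{-s/d}$. It is an open question whether large parameters improve this rate when the depth is superpolynomial in the width. Our main result is that parameters bounded by $B$ cannot reduce the error below the order $(N^2L^2\log(N+\log B))^{-s/d}$. This determines the exact rate at every depth for all $B$ up to $\exp(\mathrm{poly}(N))$, where earlier results required $B\le\mathrm{poly}(N)$. The underlying covering estimate also closes the gap in the VC-dimension bounds of Bartlett, Harvey, Liaw and Mehrabian for classification with exponentially small margin, and yields the minimax regression rate, without logarithmic factors, for training with little or no weight decay. The case of unrestricted parameters at superpolynomial depth is not settled here.
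\end{abstract}

\section{Introduction}

The approximation of smooth functions by ReLU networks is by now well understood in terms of the width $N$ and the depth $L$. Constructions based on bit extraction reach an error of order $(NL)^{-2s/d}$, up to logarithmic factors, for functions of smoothness $s$ on $[0,1]^d$, see \cite{lu,shen,siegel,yang,yarotsky}. These works do not control the size of the parameters. Holler and Morina \cite{holler} pointed out that such control is needed in the analysis of weight decay and in error estimates for training, and showed that a modification of the networks in \cite{lu} has parameters growing polynomially in $N$ and $L$. Ou and B\"olcskei \cite{ou} for $s=d=1$, and Nagler \cite{nagler} in general, obtained the error
\begin{equation}\label{eq:rate}
(N^2L^2\log N)^{-s/d}
\end{equation}
with parameters bounded by one. Thus, no growth is needed for the best known rate.

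The converse question is what can be gained by growth. For activation functions with a periodic branch, large parameters can replace network size, see \cite{li,superexpressive}. For the ReLU, the rate \eqref{eq:rate} is known to be optimal if the parameters are polynomial in $N$, if the depth is polynomial in $N$, or if $N$ is bounded. The remaining case of large parameters and $\log L\gg\log N\gg1$ is posed as an open question in \cite[Section 3.1]{nagler}. It includes the most common notion of moderate growth, namely parameters that are polynomial in the size of the network or in the inverse error, as in \cite{elbraechter,holler}.

The same case has been open in learning theory since the work of Bartlett, Harvey, Liaw and Mehrabian \cite{bhlm}. They showed that the largest VC dimension of a ReLU network with $W$ parameters and depth $L$ lies between multiples of $WL\log(W/L)$ and $WL\log W$. For $W\asymp N^2L$ these bounds read $N^2L^2\log N$ and $N^2L^2\log(NL)$.

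We show that the bound on the parameters enters the capacity of a ReLU network at most doubly logarithmically, without any factor $\log L$. For approximation, this has the following consequence.

\begin{theorem*}[Simplification of Theorem \ref{thm:main}]
Let $s>0$ and $1\le p\le\infty$. The worst-case $L^p$-error on the H\"older ball of smoothness $s$ of ReLU networks with width $N\ge2$, depth $L\ge1$ and parameters bounded by $B\ge1$ is at least of order
\[
\big(N^2L^2\log(N+\log B)\big)^{-s/d}.
\]
In particular, for every fixed $\kappa$ and all $N,L$ above a constant, it is of the exact order \eqref{eq:rate} whenever $1\le B\le\exp(N^\kappa)$.
\end{theorem*}

This is a partial answer to the question in \cite{nagler}. The exact rate remains unknown if $N$ is unbounded and both $L$ and $\log B$ are superpolynomial in $N$. Likewise, our improvement of \cite{bhlm} requires a margin, although an exponentially small one suffices.

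\paragraph{Scope of the paper.} Section \ref{sec:compare} relates the result and its proof to earlier work. Section \ref{sec:main} contains the covering estimate, the lower bound on the approximation error and the application to classification. In Appendix \ref{app:entropy} we determine the metric entropy of networks with truncated output. In Appendix \ref{app:regression} we return to the training problem with weight decay that motivated \cite{holler}.

\section{Comparison to existing literature}\label{sec:compare}

The known lower bounds on the approximation error have the form $(N^2L^2h)^{-s/d}$. They match \eqref{eq:rate} exactly if $h$ is of order $\log N$. Table \ref{tab:compare} lists the factors $h$.

\begin{table}[h!]
\centering\small
\begin{tabular}{llll}
\toprule
Result & Method & Factor $h$ & Sharp for\\
\midrule
\cite{bhlm,shen,siegel} & VC dimension & $\min\{N,\log(NL)\}$ & $L\le N^\kappa$ or $N\le\kappa$\\
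\cite{nagler,ou} & Rounding of parameters & $\log(NB)$ & $B\le N^\kappa$\\
Th.~\ref{thm:main} & Local degree reduction & $\log(N+\log B)$ & $B\le\exp(N^\kappa)$\\
\bottomrule
\end{tabular}
\caption{Lower bounds $(N^2L^2h)^{-s/d}$ for ReLU networks with parameters bounded by $B$. Here $\kappa$ is an arbitrary constant.}
\label{tab:compare}
\end{table}

Consider polynomial growth in the sense of \cite{holler}, that is, $B=(NL)^\kappa$. For unbounded width, the first two rows give the exact rate only if the depth is polynomial in the width. The third row gives it if the depth is at most exponential in a power of the width. For example, if $N\asymp\log L$ and $B=L$, both earlier methods yield $h\asymp\log L$, while the true order is $\log\log L$. Over all widths, the gap between $h$ and $\log N$ under polynomial growth shrinks from a factor $\log L/\log\log L$ to at most a factor of order $\log\log L$.

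It may seem that the second row cannot be improved, since \cite[Theorem 2.1]{ou} shows that the metric entropy of the network class really is of order $N^2L^2\log(NB)$. That class, however, contains functions of very large amplitude. Only the class with truncated output matters for the approximation of bounded functions, and we show that its entropy is smaller.

Our estimate also improves the dependence on the accuracy $\epsilon$, even for unrestricted parameters. The pseudo-dimension gives an entropy of order at most $N^2L^2\log(NL)\log(1/\epsilon)$, see e.g.\ \cite[Section 3]{yang}. We obtain $N^2L^2\log(NL)+N^2L\log(1/\epsilon)$, which is sharp for $L\le N^\kappa$. This matters in regression. The rates for networks with unrestricted parameters in \cite{kohler,yang} contain logarithmic factors, and these were removed in \cite{nagler,ou} by bounding the parameters. For bounded responses, Appendix \ref{app:regression} removes them without such a constraint.

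The proof combines several known ideas. Counting sign patterns layer by layer is the method of \cite{bhlm,bmm}. It loses a factor $\log L$ in every layer for two separate reasons: the neurons are piecewise polynomials of degree up to $L$ in the parameters, and the number of sample points exceeds the number of parameters by a factor of about $L$. We remove the first loss by a Taylor expansion on small balls in parameter space, in the spirit of Yomdin \cite{yomdin}. We remove the second loss by reducing to as many sample points as there are parameters. This is Warren's argument \cite{warren}, used for smooth networks by Karpinski and Macintyre \cite{karpinski}, which we adapt to decision trees.

The point of the combination is the size of the balls. Rounding the parameters as in \cite{nagler,ou} requires about $L\log(NB)$ bits for each of them. We fix only about $L$ bits. The remaining bits then enter every neuron through a polynomial of degree about $\log(NB)$, whatever the depth, and only the logarithm of this degree appears in the count.

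\section{Approximation by networks with growing parameters}\label{sec:main}

The covering estimate holds for arbitrary feed forward architectures, so we start with these.

\begin{definition}\label{def:network}
An architecture $\A$ of depth $L\ge1$ is a directed graph whose nodes are arranged in nonempty layers $0,\dots,L+1$ and whose edges lead from lower to higher layers. Layer $0$ consists of the input nodes $1,\dots,d$ and a constant node $0$, which is joined to all nodes of higher layers. Layer $L+1$ consists of the output node $o$. We denote by $W$ the number of edges, by $U_l$ the number of nodes in the hidden layer $l\in\{1,\dots,L\}$, and set $U=\sum_lU_l$ and $\bar N=U/L$.

For $\theta\in\R^W$ and $x\in[0,1]^d$ let $x_0=1$ and $a_u=x_u$ in layer $0$. For the other nodes let
\[
z_v=\sum_{u\to v}\theta_{uv}a_u,\qquad a_v=\relu(z_v).
\]
The realized function is $\phi_\theta(x)=z_o$. The path norm $\pi(\theta)$ is the sum of $\prod_e|\theta_e|$ over all paths from layer $0$ to $o$, where $e$ runs through the edges of the path. For $K\in[1,\infty]$ we set $\F(\A,K)=\{\phi_\theta:\pi(\theta)\le K\}$.
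\end{definition}

For $B\in[1,\infty]$ we denote by $\F(N,L,B)$ the class realized by the fully connected architecture with $L$ hidden layers of $N$ nodes under the constraint $\|\theta\|_\infty\le B$. It is increasing in all three arguments. For $N\ge2$, this architecture and its admissible parameters satisfy
\begin{equation}\label{eq:fully}
\bar N=N,\qquad W\le(d+2)N^2L,\qquad \pi(\theta)\le\big((N+d)B\big)^{L+1}.
\end{equation}

Let $s>0$ and $r=\lceil s\rceil-1$. The H\"older ball $\Hs$ consists of all $f\in C^r([0,1]^d)$ whose derivatives of order $0,\dots,r$ are bounded by one and whose derivatives of order $r$ are $(s-r)$-H\"older continuous with constant one in the maximum norm. We study
\[
E_p(N,L,B)=\sup_{f\in\Hs}\ \inf_{\phi\in\F(N,L,B)}\|f-\phi\|_{L^p([0,1]^d)}.
\]
All logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants which never depend on $N$, $L$, $W$, $B$ or $K$. The upper bound is known.

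\begin{theorem}[{\cite[Theorem 3.1]{nagler}}]\label{thm:nagler}
There are $A\in\mathbb N$ and $C>0$, depending only on $s$ and $d$, such that $E_\infty(AN,AL,1)\le C(N^2L^2\log N)^{-s/d}$ for all $N\ge2$ and $L\ge1$.
\end{theorem}

To state the lower bound, we set
\begin{equation}\label{eq:h}
h(N,L,B)=\min\big\{N,\ \log\big(N+\min\{L,\log B\}\big)\big\}.
\end{equation}
This combines the first and the third row of Table \ref{tab:compare}. Note that $h(N,L,B)\ge\log N$.

\begin{theorem}\label{thm:main}
Let $s>0$ and $d\in\mathbb N$. For all $N\ge2$, $L\ge1$, $B\in[1,\infty]$ and $1\le p\le\infty$,
\begin{equation}\label{eq:lower}
E_p(N,L,B)\gtrsim\big(N^2L^2\,h(N,L,B)\big)^{-s/d},
\end{equation}
with a constant depending only on $s$ and $d$. If in addition $N\ge2A$, $L\ge A$ and $\min\{L,\log B\}\le N^\kappa$ for some $\kappa\ge1$, then
\begin{equation}\label{eq:exact}
E_p(N,L,B)\asymp(N^2L^2\log N)^{-s/d},
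\end{equation}
with constants depending only on $s$, $d$ and $\kappa$.
\end{theorem}

The estimate \eqref{eq:lower} can also be read as a necessary rate of growth. If networks of any depth achieve the error $(gN^2L^2\log N)^{-s/d}$ for some $g\ge1$, then $B\ge\exp(N^{cg}-N)$ with $c=c(s,d)>0$.

Theorem \ref{thm:main} rests on the following estimate. Let $\T t=\max\{-1,\min\{1,t\}\}$ be the truncation, and write $\T\F=\{\T\circ\phi:\phi\in\F\}$. For a class $\G$ of functions on $[0,1]^d$ let $\mathcal N_m(\epsilon,\G)$ be the smallest number such that, for any points $x^1,\dots,x^m$, the set $\{(g(x^i))_{i\le m}:g\in\G\}$ can be covered by that many closed balls of radius $\epsilon$ in $(\R^m,\|\cdot\|_\infty)$.

\begin{theorem}\label{thm:covering}
There is an absolute constant $C$ such that for every architecture $\A$, all $K\in[1,\infty]$, $m\in\mathbb N$ and $0<\epsilon\le1$,
\[
\log\mathcal N_m\big(\epsilon,\T\F(\A,K)\big)\le CW\Big(\log\frac{em}{\epsilon}+L\,h_{\A,K}\Big),
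\]
where
\[
h_{\A,K}=\min\Big\{\bar N,\ \log\Big(1+\bar N+\min\Big\{L,\frac{\log K}{L}\Big\}\Big)\Big\}.
\]
\end{theorem}

The proofs consist of four steps, one in each of the next four subsections.
\begin{enumerate}[leftmargin=0.7cm]
\item On a small ball in parameter space, we replace the network by a decision tree which tests the signs of polynomials of low degree.
\item We bound the number of joint outcomes of $m$ such trees, in such a way that $\log m$ is paid once and not once per layer.
\item We balance the number of balls against the degree, which gives Theorem \ref{thm:covering}.
\item We compare the resulting entropy with that of $\Hs$, which gives Theorem \ref{thm:main}.
\end{enumerate}

\subsection{Reduction of the degree}\label{sec:degree}

We equip $\R^W$ with the norm $\|\theta\|=\max_v\sum_{u\to v}|\theta_{uv}|$. The first lemma is the usual rescaling for the path norm, cf.\ \cite{neyshabur}.

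\begin{lemma}\label{lem:normalize}
If $\pi(\theta)\le K<\infty$, then $\phi_\theta=K\phi_{\theta'}$ for some $\theta'$ with $\|\theta'\|\le1$.
\end{lemma}

\begin{proof}
Set $\pi_u=1$ in layer $0$ and $\pi_v=\sum_{u\to v}|\theta_{uv}|\pi_u$ otherwise. Then $\pi_o=\pi(\theta)$, and $|a_v|\le\pi_v$ by induction. For hidden $v$ put $\theta'_{uv}=\theta_{uv}\pi_u/\pi_v$ if $\pi_v>0$ and $\theta'_{uv}=0$ otherwise. Put $\theta'_{uo}=\theta_{uo}\pi_u/K$. Then $\|\theta'\|\le1$. Since the ReLU is positively homogeneous, the values $a_v'$ computed with $\theta'$ satisfy $a_v=\pi_va'_v$ in the layers $0,\dots,L$. The claim follows.
\end{proof}

Fix an input $x\in[0,1]^d$, a center $\theta^0\in\R^W$ and a degree $J\ge1$. An activation pattern $\alpha$ assigns a number $\alpha_v\in\{0,1\}$ to each hidden node. In layer $0$ we set $\alpha_u=1$ and $P_u^\alpha=x_u$. For the other nodes we define polynomials in $\xi\in\R^W$ by
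\begin{equation}\label{eq:P}
P_v^\alpha(\xi)=\sum_{u\to v}(\theta^0_{uv}+\xi_{uv})\,\alpha_uP_u^\alpha(\xi).
\end{equation}
If $v$ lies in layer $l$, then $P_v^\alpha$ has degree at most $l$ and depends only on the entries of $\alpha$ in layers below $l$. Let $\tilde P_v^\alpha$ be obtained from $P_v^\alpha$ by deleting all monomials of degree greater than $J$.

For given $\xi$ we choose the pattern $\alpha=\alpha(\xi)$ layer by layer according to the rule
\begin{equation}\label{eq:rule}
\alpha_v=1\quad\Longleftrightarrow\quad\tilde P_v^\alpha(\xi)>0,
\end{equation}
and we set $\tilde\phi(x,\xi)=\tilde P_o^{\alpha(\xi)}(\xi)$. The pattern $\alpha(\xi)$ need not be the activation pattern of the network with parameters $\theta^0+\xi$, and $\tilde\phi$ need not be continuous in $\xi$. Nevertheless, it is close to the network.

\begin{lemma}\label{lem:taylor}
Let $0<\rho\le1$ and $\theta=\theta^0+\xi$ with $\|\theta\|\le1$, $\|\theta^0\|\le1$ and $\|\xi\|\le\rho$. Then
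\[
|\phi_\theta(x)-\tilde\phi(x,\xi)|\le(L+1)\,2^{L+1}\rho^{J+1}.
\]
\end{lemma}

\begin{proof}
Let $\alpha=\alpha(\xi)$ and $P_v=P_v^\alpha(\xi)$. Let $P_{v,j}$ be the value at $\xi$ of the homogeneous part of degree $j$ of $P_v^\alpha$, with $P_{v,-1}=0$. By \eqref{eq:P},
\[
P_{v,j}=\sum_{u\to v}\alpha_u\big(\theta^0_{uv}P_{u,j}+\xi_{uv}P_{u,j-1}\big).
\]
We claim that $|P_{v,j}|\le\binom lj\rho^j$ for $v$ in layer $l$. This holds for $l=0$. Since $\binom lj$ is nondecreasing in $l$, the claim for the lower layers gives
\[
|P_{v,j}|\le\binom{l-1}{j}\rho^j+\rho\binom{l-1}{j-1}\rho^{j-1}=\binom lj\rho^j.
\]
Summing over $j>J$ we obtain, for every node,
\begin{equation}\label{eq:tail}
|P_v-\tilde P_v^\alpha(\xi)|\le\tau:=2^{L+1}\rho^{J+1}.
\end{equation}

Let $v$ be hidden. By \eqref{eq:rule} and \eqref{eq:tail}, $\alpha_v=1$ implies $P_v\ge-\tau$, and $\alpha_v=0$ implies $P_v\le\tau$. In both cases $|\alpha_vP_v-\relu(P_v)|\le\tau$. Denote by $z_v$ and $a_v$ the values in the network with parameters $\theta$. As $\|\theta\|\le1$ and the ReLU is $1$-Lipschitz,
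\[
|P_v-z_v|\le\max_{u\to v}|\alpha_uP_u-a_u|\qquad\text{and}\qquad|\alpha_vP_v-a_v|\le\tau+|P_v-z_v|.
\]
By induction, $|\alpha_vP_v-a_v|\le l\tau$ in layer $l\le L$. The first of the two inequalities also holds for $v=o$ and yields $|P_o-\phi_\theta(x)|\le L\tau$. One more application of \eqref{eq:tail} completes the proof.
\end{proof}

\subsection{Counting the outcomes of decision trees}\label{sec:count}

We now formalize the way in which $\alpha(\xi)$ is computed.

\begin{definition}
A decision tree $T$ on $\R^W$ of degree $J\ge1$ and type $(n_1,\dots,n_R)\in\mathbb N^R$ assigns to each $l\le R$ and each binary string of length $n_1+\dots+n_{l-1}$ a list of $n_l$ polynomials of degree at most $J$. Given $\xi\in\R^W$, one starts with the empty string. In each of the $R$ rounds one appends the bits $\mathbf 1[q(\xi)>0]$, where $q$ runs through the list assigned to the current string. The final string $T(\xi)$, of length $n=n_1+\dots+n_R$, is the outcome at $\xi$.
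\end{definition}

Let $T_1,\dots,T_m$ be trees of the same degree and type. For $S\subseteq\{1,\dots,m\}$ let
\[
\Omega_S=\{(T_i(\xi))_{i\in S}:\xi\in\R^W\}
\]
be the set of their joint outcomes, and write $\Omega=\Omega_{\{1,\dots,m\}}$. We use two classical facts on polynomials of degree at most $J$ on $\R^W$.
\begin{enumerate}[label=(F\arabic*)]
\item For $M\ge W$ such polynomials, the vector $(\mathbf 1[q_i(\xi)>0])_{i\le M}$ takes at most $2(2eMJ/W)^W$ values, see \cite{warren} and \cite[Theorem 8.3]{anthony}.
\item The common real zero set of finitely many such polynomials has at most $J(2J-1)^{W-1}$ connected components, see \cite[Theorem 2]{milnor}.
\end{enumerate}

For at most $W$ trees, counting round by round is efficient.

\begin{lemma}\label{lem:few}
If $|S|\le W$, then $|\Omega_S|\le\prod_{l=1}^R\min\{2^{n_l},4eJn_l\}^W$.
\end{lemma}

\begin{proof}
Fix the bits of the first $l-1$ rounds of all trees in $S$. They determine the polynomials of round $l$, of which there are at most $Wn_l$. After adding zero polynomials we may assume that there are exactly $Wn_l$. By (F1), the bits of round $l$ take at most $2(2eJn_l)^W\le(4eJn_l)^W$ values. They also take at most $2^{Wn_l}$ values. It remains to multiply over $l$.
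\end{proof}

The next lemma shows that a joint outcome of all trees is determined by the outcomes of $W$ of them, together with a small amount of additional information.

\begin{lemma}\label{lem:many}
It holds that $|\Omega|\le(4Jmn)^W\max_{|S|\le W}|\Omega_S|$.
\end{lemma}

\begin{proof}
We first pass to general position. Choose a finite set $\Xi\subset\R^W$ on which all outcomes in $\Omega$ are attained. Regard the polynomials occurring in the trees as a finite indexed family, in which different occurrences count as different members. Replace each member $q$ by $q-\delta_q$, where $\delta_q>0$ is smaller than every positive value of $q$ on $\Xi$. This does not change the outcomes on $\Xi$. The image of a polynomial map $\R^W\to\R^{W+1}$ is a null set. Hence, for almost every choice of the shifts, no $W+1$ of the shifted polynomials have a common zero. We fix such a choice. From now on all polynomials are the shifted ones, while $\Omega$ and $\Omega_S$ keep their original meaning.

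Let $\omega=(\omega_1,\dots,\omega_m)\in\Omega$. For $i\le m$ and $j\le n$ let $q_{ij}$ be the polynomial which produces the $j$-th bit of $\omega_i$, multiplied by $-1$ if this bit is zero. It is determined by $i$, $j$ and $\omega_i$. The closed set
\[
C_\omega=\{\xi\in\R^W:q_{ij}(\xi)\ge0\text{ for all }i,j\}
\]
contains a point of $\Xi$. Choose $\xi^*\in C_\omega$ for which $I=\{(i,j):q_{ij}(\xi^*)=0\}$ is maximal with respect to inclusion. By general position, $|I|\le W$. Let $Z$ be the connected component containing $\xi^*$ of the set $\{\xi:q_{ij}(\xi)=0\text{ for }(i,j)\in I\}$, so that $Z=\R^W$ if $I$ is empty. By the maximality of $I$,
\[
Z\cap C_\omega=\{\xi\in Z:q_{ij}(\xi)>0\text{ for all }(i,j)\notin I\}.
\]
This set is nonempty, closed in $Z$ and open in $Z$. It therefore equals $Z$.

Let $S$ be the set of indices $i$ which occur in $I$. If $i\notin S$, then all $q_{ij}$ are positive on $Z$. By induction over the rounds, the $i$-th shifted tree then has the outcome $\omega_i$ at every point of $Z$. Consequently, $\omega$ can be recovered from the triple
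\[
\big(I,\ (\omega_i)_{i\in S},\ Z\big).
\]
There are at most $(mn+1)^W\le(2mn)^W$ choices for $I$. Given $I$, the second entry lies in $\Omega_S$, and $|S|\le W$. The first two entries determine the polynomials $q_{ij}$ with $(i,j)\in I$, so that (F2) leaves at most $(2J)^W$ choices for $Z$.
\end{proof}

\subsection{Estimating the covering numbers}\label{sec:cover}

\begin{proof}[Proof of Theorem \ref{thm:covering}]
Fix $x^1,\dots,x^m\in[0,1]^d$ and abbreviate $h=h_{\A,K}$. Let
\[
J=1+\Big\lfloor\min\Big\{L,\frac{\log K}{L}\Big\}\Big\rfloor,\qquad Q=\Big\lfloor\frac4\epsilon\Big\rfloor,\qquad t_k=-1+\frac{k\epsilon}{2}\quad(0\le k\le Q).
\]
If a real number $y$ exceeds exactly $k$ of the thresholds $t_1,\dots,t_Q$, then $|\T y-t_k|\le\epsilon/2$.

\medskip
\textbf{Case $J\le L$.} Here $K\le e^{LJ}$. Let $\rho=16^{-L}\epsilon$. By the standard volume argument, the unit ball of $\|\cdot\|$ contains a $\rho$-net with at most $(3/\rho)^W$ points. By Lemma \ref{lem:normalize}, every element of $\F(\A,K)$ has the form $K\phi_{\theta^0+\xi}$ with $\theta^0$ in the net, $\|\xi\|\le\rho$ and $\|\theta^0+\xi\|\le1$. Since $K\rho^J\le1$ and $L+1\le2^L$, Lemma \ref{lem:taylor} gives
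\begin{equation}\label{eq:close}
|K\phi_{\theta^0+\xi}(x^i)-K\tilde\phi(x^i,\xi)|\le(L+1)2^{L+1}\rho\le2\cdot4^{-L}\epsilon\le\epsilon/2.
\end{equation}

For fixed $\theta^0$ and each $i$ we define a tree $T_i$ of degree $J$ and type $(U_1,\dots,U_L,Q)$, using the polynomials of Section \ref{sec:degree} for the input $x^i$. In round $l\le L$ it tests the polynomials $\tilde P_v^\alpha$ of layer $l$, where $\alpha$ consists of the bits found so far. In the last round it tests $K\tilde P_o^\alpha-t_k$ for $1\le k\le Q$. The outcome $T_i(\xi)$ determines $\T(K\tilde\phi(x^i,\xi))$ up to $\epsilon/2$. By \eqref{eq:close} it determines $\T(K\phi_{\theta^0+\xi}(x^i))$ up to $\epsilon$. Hence, one ball for each net point and each joint outcome suffices for the required cover.

\medskip
\textbf{Case $J=L+1$.} We use the same trees with $\theta^0=0$, without rescaling and without the factor $K$ in the last round. No monomials are deleted, so that $\tilde\phi(x,\xi)=\phi_\xi(x)$ for all $\xi\in\R^W$. Hence, one ball for each joint outcome suffices.

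\medskip
In both cases we apply Lemma \ref{lem:few} and Lemma \ref{lem:many}. By the inequality of arithmetic and geometric means, $\prod_lU_l\le\bar N^L$. The logarithm of the number of balls is therefore at most $W$ times
\begin{equation}\label{eq:total}
\log\frac3\rho+\log\big(4Jm(U+Q)\big)+\log(4eJQ)+L\min\big\{\bar N\log2,\ \log(4eJ\bar N)\big\}.
\end{equation}
We have $h\ge\log2$, $\log J\le L$, $\log U=\log\bar N+\log L\le h+L$ and $Q\le4/\epsilon$. Thus, the first three terms are $\lesssim\log(em/\epsilon)+Lh$. Both $J$ and $\bar N$ are at most $1+\bar N+\min\{L,(\log K)/L\}$, so the last term is $\lesssim Lh$.
\end{proof}

For the fully connected architecture, \eqref{eq:fully} allows us to choose $K$ with $(\log K)/L\le2\log(N+d)+2\log B$. Then $h_{\A,K}\lesssim h(N,L,B)$, and we obtain for $N\ge2$ that
\begin{equation}\label{eq:coverfully}
\log\mathcal N_m\big(\epsilon,\T\F(N,L,B)\big)\lesssim N^2L\Big(\log\frac{em}\epsilon+L\,h(N,L,B)\Big),
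\end{equation}
with a constant depending only on $d$.

\subsection{Estimating the approximation error}\label{sec:error}

Let $\mathcal M(\epsilon,\G,L^p(\mu))$ be the largest number of functions in $\G$ with pairwise distances at least $\epsilon$ in $L^p(\mu)$. We pass from \eqref{eq:coverfully} to these packing numbers by Dudley's sampling argument \cite{dudley}. We will use that, for $y,a>0$,
\begin{equation}\label{eq:solve}
y\le a\log y+b\quad\Longrightarrow\quad y\le2a\log(2a)+2b,
\end{equation}
which follows from $\log y\le y/(2a)+\log(2a)$.

\begin{lemma}\label{lem:packing}
For every probability measure $\mu$ on $[0,1]^d$, all $N\ge2$, $L\ge1$, $B\in[1,\infty]$ and $0<\epsilon\le1$,
\[
\log\mathcal M\big(\epsilon,\T\F(N,L,B),L^1(\mu)\big)\lesssim N^2L^2\,h(N,L,B)+N^2L\log\frac1\epsilon,
\]
with a constant depending only on $d$.
\end{lemma}

\begin{proof}
Write $h=h(N,L,B)$. Take $M\ge3$ functions of the class with pairwise distances at least $\epsilon$. Their differences are bounded by $2$, so any two of them differ by more than $\epsilon/2$ on a set of measure at least $\epsilon/4$. Draw $m=\lceil8\epsilon^{-1}\log M\rceil$ independent points from $\mu$. The probability that some pair differs by at most $\epsilon/2$ at all of these points is at most $\binom M2e^{-m\epsilon/4}<1$. Hence $M\le\mathcal N_m(\epsilon/4,\T\F(N,L,B))$, and \eqref{eq:coverfully} yields
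\[
\log M\lesssim N^2L\big(\log\log M+\log(1/\epsilon)+Lh\big).
\]
The claim follows from \eqref{eq:solve} with $y=\log M$, because $\log(N^2L)\lesssim Lh$.
\end{proof}

We also need the standard packing of the H\"older ball by sums of bumps.

\begin{lemma}\label{lem:bumps}
There is $c_0=c_0(s,d)\in(0,1/2)$ such that for each $k\in\mathbb N$ the ball $\Hs$ contains at least $\exp(k^d/8)$ functions which are bounded by $k^{-s}$ and have pairwise $L^1$-distances at least $4c_0k^{-s}$.
\end{lemma}

\begin{proof}
Choose $0\ne\psi\in C_c^\infty((0,1)^d)$ whose derivatives of order $0,\dots,r+1$ are bounded by $1/(2d)$. For binary vectors $y$ indexed by $j\in\{0,\dots,k-1\}^d$ let $f_y(x)=k^{-s}\sum_jy_j\psi(kx-j)$. The summands have disjoint supports. Thus, the derivatives of $f_y$ up to order $r$ are bounded by one, and those of order $r$ change over a distance $t$ by at most $k^{r-s}\min\{1,kt\}\le t^{s-r}$. This shows $f_y\in\Hs$.

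By Hoeffding's inequality, a Hamming ball of radius $k^d/4$ contains at most the fraction $\exp(-k^d/8)$ of all $y$. A greedy selection gives at least $\exp(k^d/8)$ vectors with pairwise Hamming distances at least $k^d/4$. The claim follows with $c_0=\|\psi\|_{L^1}/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to prove \eqref{eq:lower} for $p=1$. Let $h=h(N,L,B)$, $V=N^2L^2h$ and $k=\lceil(aV)^{1/d}\rceil$, where $a\ge1$ is to be chosen. Suppose that $E_1(N,L,B)<c_0k^{-s}$. Approximate each function of Lemma \ref{lem:bumps} to this accuracy and truncate the approximant, which does not increase the error. The resulting functions have pairwise distances at least $2c_0k^{-s}$. Lemma \ref{lem:packing} gives
\[
aV\le k^d\lesssim V+N^2L(1+\log k).
\]
Since $\log k\le\log(2a)+\log V$ and $\log V\lesssim Lh$, the right-hand side is $\lesssim V(1+\log a)$, with a constant depending only on $s$ and $d$. This is false for a sufficiently large $a=a(s,d)$. Hence $E_1(N,L,B)\ge c_0k^{-s}\gtrsim V^{-s/d}$.

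If $\min\{L,\log B\}\le N^\kappa$, then $h\le(\kappa+1)\log N$, which gives the lower bound in \eqref{eq:exact}. Theorem \ref{thm:nagler}, applied to $\lfloor N/A\rfloor$ and $\lfloor L/A\rfloor$, shows that
\begin{equation}\label{eq:upper}
E_p(N,L,B)\le E_\infty(N,L,1)\lesssim(N^2L^2\log N)^{-s/d}\qquad\text{for }N\ge2A,\ L\ge A.
\end{equation}
This is the upper bound in \eqref{eq:exact}.
\end{proof}

\begin{remark}\label{rem:frozen}
The proof gives a second obstruction, which needs no bound on the parameters. Suppose that the weights on some edges are frozen at arbitrary real values independent of the target function, and delete the edges frozen at zero. Assume that every remaining path contains at most $D$ free edges, where $1\le D\le L+1$. Then the polynomials \eqref{eq:P} have degree at most $D$ in the free parameters. The second case in the proof of Theorem \ref{thm:covering} applies with $J=D$, and \eqref{eq:lower} holds for the resulting class with $\log(N+D)$ in place of $h$. Thus, a construction that beats \eqref{eq:rate} needs paths on which the number of target-dependent parameters is superpolynomial in $N$.
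\end{remark}

\subsection{Classification with a margin}

We say that $\F(\A,K)$ shatters $x^1,\dots,x^m\in[0,1]^d$ with unit margin if for each $y\in\{-1,1\}^m$ it contains a function $\phi$ with $y_i\phi(x^i)\ge1$ for all $i$. Equivalently, all labelings are realized at margin $1/K$ by networks of path norm at most one. Let $\Delta(W,L,K)$ be the largest such $m$, over all $d$ and all architectures with at most $W$ parameters and depth at most $L$. The case $K=\infty$ corresponds to the VC dimension studied in \cite{bhlm}.

\begin{corollary}\label{cor:margin}
For all $W,L\ge1$ and $1\le K<\infty$,
\[
\Delta(W,L,K)\lesssim WL\log\Big(2+\frac{W+\log K}{L}\Big).
\]
Moreover, there is an absolute constant $C$ such that for $L\ge C$, $W\ge CL$, $\kappa\ge1$ and $(W/L)^{CL}\le K\le\exp(L(W/L)^\kappa)$,
\[
\Delta(W,L,K)\asymp WL\log(W/L),
\]
with constants depending only on $\kappa$.
\end{corollary}

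\begin{proof}
The right-hand side of the first estimate increases in $W$ and in $L$, so we may consider an architecture with exactly $W$ parameters and depth $L$. If $m$ points are shattered, the truncated class realizes all vectors in $\{-1,1\}^m$. Theorem \ref{thm:covering} with $\epsilon=1/2$ gives $m\lesssim W(\log m+Lh_{\A,K})$. By \eqref{eq:solve}, $m\lesssim W\log W+WLh_{\A,K}$. The first claim follows from $\bar N\le W/L$ and $\log W\le\log(W/L)+L$. It implies the upper bound in the second claim.

For the lower bound let $d=s=1$ and $N=\lfloor\sqrt{W/(3L)}\rfloor$. By \eqref{eq:fully}, the fully connected architecture of width $N$ and depth $L$ has at most $W$ parameters. For any $y\in\{-1,1\}^m$ there is $f\in\mathcal H^1$ with $f(i/m)=y_i/(2m)$ for $1\le i\le m$. By \eqref{eq:upper}, for some $m\asymp N^2L^2\log N\asymp WL\log(W/L)$, each such $f$ is within $1/(4m)$ of some $\phi\in\F(N,L,1)$. Then $4m\phi$ has unit margin. Its path norm is at most $4m(N+1)^{L+1}\le(W/L)^{CL}$ if $C$ is large enough.
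\end{proof}

In this range of margins, the lower bound $WL\log(W/L)$ of \cite{bhlm} is therefore the correct order.

\section{Conclusions}

We have shown that the approximation power of ReLU networks depends on the size of their parameters at most doubly logarithmically. At every depth, parameters as large as $\exp(N^\kappa)$ give the same rate as parameters bounded by one. In particular, polynomial growth in the size of the network brings no gain as long as the depth is at most exponential in a power of the width. The same estimate determines the capacity for classification with exponentially small margin and, as shown in the appendices, the metric entropy of the truncated class and the rate of regularized least squares.

We have not determined whether the term $\log B$ in \eqref{eq:h} can be removed altogether. Once $\log B$ reaches a power of $L$, the degree reduction no longer improves the order of $h$, and \eqref{eq:lower} coincides with the known bound. Any construction that improves on \eqref{eq:rate} must meet the necessary conditions given after Theorem \ref{thm:main} and in Remark \ref{rem:frozen}.

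\appendix

\section{Metric entropy of networks with truncated output}\label{app:entropy}

We show that Lemma \ref{lem:packing} is sharp in the range of \eqref{eq:exact}. In this range the entropy of the truncated class does not depend on $B$, in contrast to the entropy of the class without truncation.

\begin{proposition}\label{prop:entropy}
Let $1\le p<\infty$ and $\kappa\ge1$. There are $N_0\in\mathbb N$ and $\epsilon_0>0$, depending only on $d$, such that for $N,L\ge N_0$, $0<\epsilon\le\epsilon_0$ and $B\in[1,\infty]$ with $\min\{L,\log B\}\le N^\kappa$,
\[
\log\mathcal M\big(\epsilon,\T\F(N,L,B),L^p([0,1]^d)\big)\asymp N^2L^2\log N+N^2L\log\frac1\epsilon.
\]
The constants depend only on $d$, $p$ and $\kappa$.
\end{proposition}

\begin{proof}
The upper bound follows from Lemma \ref{lem:packing}, since $\|g\|_{L^1}\ge2^{1-p}\|g\|_{L^p}^p$ for $|g|\le2$. For the lower bound we may assume $B=1$ and $p=1$. We treat the two terms separately.

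For the first term we use functions of the first coordinate only, and take $s=1$. Let $\ell=\lfloor L/2\rfloor$. By \eqref{eq:upper} there is an integer $k\asymp N^2L^2\log N$ with $k\le N^3L^2$ such that each function of Lemma \ref{lem:bumps} is uniformly within $c_0/k$ of some $\phi\in\F(N,\ell,1)$. The corresponding functions $\T(k\phi)$ have pairwise distances at least $2c_0=:\epsilon_0$, and there are at least $e^{k/8}$ of them. It remains to check that $k\phi\in\F(N,L,1)$. Append a layer with $\lfloor N/2\rfloor$ copies of each of $\relu(\phi)$ and $\relu(-\phi)$. In every further layer, and in the output, sum the copies of each kind. With $\ell$ additional layers this realizes $\lfloor N/2\rfloor^\ell\phi$ with parameters bounded by one. For large $N_0$ this factor exceeds $k$, and it can be reduced to $k$ in the output layer.

For the second term we use \cite[Theorem 2.1]{ou}, which implies for $N,L\ge\max\{60,d\}$ and $0<\eta<1/2$ that
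\[
\log\mathcal M\big(\eta,\F(N,L,1),L^1([0,1]^d)\big)\gtrsim N^2L\log(1/\eta).
\]
By \eqref{eq:fully}, the functions in $\F(N,L,1)$ are bounded by $K_0=(N+d)^{L+1}$. Therefore $K_0^{-1}\F(N,L,1)\subseteq\T\F(N,L,1)$. If $\epsilon\le K_0^{-2}$, the choice $\eta=K_0\epsilon\le\sqrt\epsilon$ gives a lower bound of order $N^2L\log(1/\epsilon)$. If $\epsilon>K_0^{-2}$, then $\log(1/\epsilon)\lesssim L\log N$ and the first term dominates.
\end{proof}

\section{Regression with little or no weight decay}\label{app:regression}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$, where $X$ has an arbitrary distribution $\mu$ on $[0,1]^d$ and $|Y|\le Y_0$ for some $Y_0\ge1$. Assume that $\mathbb E[Y\mid X]=f(X)$ with $f\in\Hs$. For the fully connected architecture of width $N$ and depth $L$, consider
\begin{equation}\label{eq:training}
\frac1n\sum_{i=1}^n\big(Y_i-\T\phi_\theta(X_i)\big)^2+\lambda\|\theta\|_2^2.
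\end{equation}
Let $\hat\theta$ be a measurable choice of parameters at which \eqref{eq:training} is within $1/n$ of its infimum over all $\theta\in\R^W$, and let $\hat f=\T\phi_{\hat\theta}$.

\begin{proposition}\label{prop:regression}
Let $\kappa\ge1$, $N\ge2A$, $L\ge A$ and $0\le\lambda\le1/n$, and assume that
\[
\kappa^{-1}n^{d/(2s+d)}\le N^2L^2\log N\le\kappa\,n^{d/(2s+d)}.
\]
If $L\le N^\kappa$, or $N\le\kappa$, or $\lambda\ge\exp(-N^\kappa)$, then
\[
\mathbb E\|\hat f-f\|_{L^2(\mu)}^2\lesssim n^{-2s/(2s+d)},
\]
with a constant depending only on $s$, $d$, $\kappa$ and $Y_0$.
\end{proposition}

This is the minimax rate \cite{stone}. In the first two cases it is attained with $\lambda=0$, that is, without any control of the parameters. The third case shows that $\lambda=1/n$ is admissible at every depth as soon as $N\ge(\log n)^{1/\kappa}$.

\begin{proof}
In the first two cases let $B=\infty$. In the third case, comparison with $\theta=0$ shows $\lambda\|\hat\theta\|_2^2\le Y_0^2+1$, and we let $B=(Y_0+1)\exp(N^\kappa)$. In all cases $\hat f\in\G:=\T\F(N,L,B)$ and $h(N,L,B)\lesssim\log N$. Set $V=N^2L^2\log N$ and $M=\mathcal N_n(1/(40Y_0n),\G)$. Since $\log n\lesssim\log V\lesssim L\log N$, the estimate \eqref{eq:coverfully} gives $\log M\lesssim V$.

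For $g\in\G$ let
\[
\mathcal R(g)=\|g-f\|_{L^2(\mu)}^2,\qquad \mathcal R_n(g)=\frac1n\sum_{i=1}^n\big[(Y_i-g(X_i))^2-(Y_i-f(X_i))^2\big].
\]
We apply \cite[Theorem 11.4]{gyorfi} with the parameters $\epsilon=1/2$, $\alpha=t$ and $\beta=1/n$ used there. As a cover in the maximum norm is also a cover in the empirical $L^1$-norm, it states that for all $t>0$
\[
\mathbb P\big(\exists g\in\G:\ \mathcal R(g)-2\mathcal R_n(g)\ge t+1/n\big)\le14M\exp\big(-tn/(2568Y_0^4)\big).
\]
Integration in $t$ yields $\mathbb E[\mathcal R(\hat f)-2\mathcal R_n(\hat f)]\lesssim V/n$.

By \eqref{eq:upper} there is $\theta^*$ with $\|\theta^*\|_\infty\le1$ such that $g^*=\T\phi_{\theta^*}$ satisfies $\mathcal R(g^*)\lesssim V^{-2s/d}$. The choice of $\hat\theta$ implies $\mathcal R_n(\hat f)\le\mathcal R_n(g^*)+\lambda W+1/n$. Since $\mathbb E\mathcal R_n(g^*)=\mathcal R(g^*)$ and $\lambda W\lesssim V/n$, we conclude that
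\[
\mathbb E\mathcal R(\hat f)\lesssim V^{-2s/d}+V/n\lesssim n^{-2s/(2s+d)}.\qedhere
\]
\end{proof}

{\footnotesize
\begin{thebibliography}{99}

\bibitem{anthony} M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem{bhlm} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research}, 20(63):1--17, 2019.

\bibitem{bmm} P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10(8):2159--2173, 1998.

\bibitem{dudley} R.~M. Dudley. Central limit theorems for empirical measures. \emph{Annals of Probability}, 6(6):899--929, 1978.

\bibitem{elbraechter} D.~Elbr\"achter, D.~Perekrestenko, P.~Grohs, and H.~B\"olcskei. Deep neural network approximation theory. \emph{IEEE Transactions on Information Theory}, 67(5):2581--2623, 2021.

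\bibitem{gyorfi} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem{holler} M.~Holler and E.~Morina. On the growth of the parameters of a class of approximating ReLU neural networks. arXiv preprint, 2024.

\bibitem{karpinski} M.~Karpinski and A.~Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{Journal of Computer and System Sciences}, 54(1):169--176, 1997.

\bibitem{kohler} M.~Kohler and S.~Langer. On the rate of convergence of fully connected deep neural network regression estimates. \emph{Annals of Statistics}, 49(4):2231--2249, 2021.

\bibitem{li} B.~Li, Z.~Shen, H.~Yang, and S.~Zhang. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710, 2026.

\bibitem{lu} J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM Journal on Mathematical Analysis}, 53(5):5465--5506, 2021.

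\bibitem{milnor} J.~Milnor. On the Betti numbers of real varieties. \emph{Proceedings of the American Mathematical Society}, 15:275--280, 1964.

\bibitem{nagler} T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

\bibitem{neyshabur} B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural networks. In \emph{Conference on Learning Theory}, pages 1376--1401, 2015.

\bibitem{ou} W.~Ou and H.~B\"olcskei. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378, 2024.

\bibitem{shen} Z.~Shen, H.~Yang, and S.~Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 157:101--135, 2022.

\bibitem{siegel} J.~W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{Journal of Machine Learning Research}, 24(357):1--52, 2023.

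\bibitem{stone} C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10(4):1040--1053, 1982.

\bibitem{warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society}, 133:167--178, 1968.

\bibitem{yang} Y.~Yang. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. arXiv:2409.00901, 2024.

\bibitem{yarotsky} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In \emph{Conference on Learning Theory}, pages 639--649, 2018.

\bibitem{superexpressive} D.~Yarotsky. Elementary superexpressive activations. In \emph{International Conference on Machine Learning}, pages 11932--11940, 2021.

\bibitem{yomdin} Y.~Yomdin. Volume growth and entropy. \emph{Israel Journal of Mathematics}, 57(3):285--300, 1987.

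\end{thebibliography}
}

\end{document}
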